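# Demographic Parity That Survives Prevalence Shift: Pairs, Panels, and the Exact Price in AUC

Claude

*Autonomous unpublished manuscript*

## Abstract

When label prevalences move independently across demographic groups, a fixed threshold classifier can keep demographic parity only by being uninformative. Many decisions, however, compare applicants with one another. We ask whether a fixed score can keep demographic parity under every *group-conditional prior probability shift* (GPPS) when the best of $n$ applicants is selected. *First*, we prove a dichotomy: informative scores can do so for $n=2$, and cannot for any $n\ge3$. *Second*, we find the exact price for $n=2$. If $\rho_a$ is the fraction of its best possible Gini coefficient $2\,\mathrm{AUC}-1$ that group $a$ retains, then $\sum_a(\rho_a-\frac12)_+\le\frac12$, for any number of groups and any feature distributions. *Third*, we attain this bound by a post-processing that needs no target data. It preserves the Gini coefficient of one group and halves all the others. This gives the optimal pooled AUC and the optimal selection quality in closed form.

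## 1. Introduction

Suppose a clinic fills each free appointment by comparing two referred patients and admitting the one with the higher risk score. An audit finds that all demographic groups are admitted at the same rate. The disease then becomes more common in one group. Could the clinic have chosen a useful score for which the audit remains valid?

For threshold decisions the answer is no. Asiaee and Aryan (2026) show that under GPPS a group's acceptance rate is affine in its prevalence, with slope $\mathrm{TPR}-\mathrm{FPR}$. They deduce a shift-robust impossibility theorem for demographic parity.

That argument does not settle the clinic's question, because comparisons of random scores are not transitive. The positives and the negatives of one group can each beat another group exactly half the time, while the positives usually beat the negatives. We determine how much predictive information can be kept in this way. The optimum has the same form for every feature distribution.

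**Contributions.**

- **A dichotomy in the panel size.** Shift-robust parity for pairs constrains only cross-group comparisons (Proposition 4.1). For three or more applicants, it makes the score independent of group and label (Theorem 4.2).
- **A sharp bound on retained information.** The amounts by which groups exceed half of their optimal Gini coefficient share a total budget of one half (Theorem 4.3). This is our main result. With $k$ groups, it needs parity in only $k+1$ regimes.
- **An optimal post-processing.** One coin flip per applicant attains the bound. It maximizes every nonnegative weighted sum of groupwise AUCs, given the right choice of one group to leave unchanged (Theorem 6.1).

Appendix A covers earlier work, and Appendix B contains all proofs.

## 2. Setup and Notation

### 2.1 Random Variables and Scores

An applicant has features $X$, a label $Y\in\{0,1\}$ and a group $A\in\mathcal A$, where $|\mathcal A|=k\ge2$. A *score* is a measurable real function $S=f(X,A,\omega)$. The seed $\omega$ is drawn independently for each applicant, and deterministic scores are included. Ties are broken uniformly at random.

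Let $F_{y,a}$ be the distribution function of $S$ given $Y=y$ and $A=a$. We assume that each $F_{y,a}$ is continuous, which loses no generality. Indeed, let $H$ be their average and let $\xi$ be an independent uniform variable. Then $H(S-)+\xi\,(H(S)-H(S-))$ has continuous conditional laws and implements the random tie-breaking.

### 2.2 Groupwise Ranking Quantities

For independent $S\sim F$ and $S'\sim F'$, put
$$
B(F,F')=\mathbb P(S>S')-\mathbb P(S<S')=\int F'\,dF-\int F\,dF'.
$$
The last expression is bilinear and antisymmetric. The *Gini coefficient* of the score in group $a$ is
$$
g_a=B(F_{1,a},F_{0,a})=2\,\mathrm{AUC}_a-1 .
$$
Let $G_a$ be its maximum over all scores. By the Neyman–Pearson lemma, the posterior probability of $Y=1$ attains $G_a$, whichever prevalence in $(0,1)$ is used to compute it. The *retention* of group $a$ is $\rho_a=g_a/G_a$, with $\rho_a=0$ if $G_a=0$.

### 2.3 Fairness Metrics

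Write $q_a=\mathbb P(A=a)$, $\pi_a=\mathbb P(Y=1\mid A=a)$, and $F_a=\pi_aF_{1,a}+(1-\pi_a)F_{0,a}$.

**Definition 2.1 (Best-of-$n$ parity).** Draw $n\ge2$ independent applicants and select the one with the highest score. The acceptance rate of group $a$ is
$$
\mathrm{AR}_a=\int\Big(\sum_b q_bF_b\Big)^{n-1}dF_a. \tag{1}
$$
*Best-of-$n$ parity* holds if these rates are equal. Their common value is then $1/n$.

This is ordinary demographic parity, applied to the selection decision.

**Definition 2.2 (Pairwise parity; Narasimhan et al., 2020).** *Pairwise parity* holds if $B(F_a,F_b)=0$ for all $a\ne b$.

## 3. Parity Under Group-Conditional Prior Probability Shift

Under GPPS, the laws $P(X\mid Y,A)$ stay fixed while prevalences and group shares vary (Asiaee and Aryan, 2026). A *regime* is a pair $(q,\pi)$ with $q_a>0$ and $0<\pi_a<1$ for all $a$. The quantities $F_{y,a}$, $g_a$ and $G_a$ are the same in every regime.

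**Definition 3.1 (Shift-robust parity).** A score is *$n$-robust* if it satisfies best-of-$n$ parity in every regime.

**Remark 3.2 (Small shifts are as demanding as large ones).** The rate (1) is a polynomial in $(q,\pi)$. If it equals $1/n$ on a nonempty open set of regimes, it does so everywhere. This includes boundary points, where some $q_a=0$ or $\pi_a\in\{0,1\}$.

## 4. Possibility and Impossibility of Shift-Robust Parity

### 4.1 Pairs and Larger Panels

**Proposition 4.1 (Robustness for pairs).** The following are equivalent:

1. The score is $2$-robust.
2. Pairwise parity holds in every regime.
3. $B(F_{y,a},F_{y',b})=0$ for all $a\ne b$ and all labels $y,y'$.

Thus every cross-group AUC must equal $1/2$. Section 5 shows that the within-group AUCs can still be large. A third applicant removes this possibility.

**Theorem 4.2 (Impossibility for larger panels).** Let $n\ge3$. A score is $n$-robust if and only if all $2k$ distributions $F_{y,a}$ coincide.

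### 4.2 The Price of Robustness for Pairs

Condition 3 does not mention comparisons within a group. It restricts them nonetheless, because all applicants are placed on one line.

**Theorem 4.3 (Half-Gini bound).** Suppose a score satisfies pairwise parity at a prevalence vector $\pi\in(0,1)^k$. Suppose that for each group $a$ it also does so at some other vector that differs from $\pi$ only in coordinate $a$. Then
$$
\sum_{a\in\mathcal A}\Big(\rho_a-\frac12\Big)_+\le\frac12 . \tag{2}
$$
In particular, every $2$-robust score satisfies (2).

The theorem assumes nothing about the feature distributions, and the $k$ shifts may be arbitrarily small.

The proof lists the groups with $\rho_a>1/2$ in order of median score. A rearrangement argument assigns each of them two concave functions of total area at most $1-\rho_a$. Parity with a neighboring group forces these functions to be large at certain points. We show that each pair of neighbors uses up area at least $1/2$, and that the area charged to a group by its two neighbors can be added.

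The same tools show how far two groups can exceed one half together.

**Proposition 4.4 (Product bound).** Under the hypothesis of Theorem 4.3, any two distinct groups with nonnegative retentions satisfy $\rho_a\rho_b\le1/2$. Conversely, let $u,v\in(\frac12,1)$ with $uv=\frac12$. There are two-group feature distributions and $2$-robust scores whose retentions are arbitrarily close to $(u,v)$.

**Remark 4.5 (Every shift is needed).** Suppose one group's prevalence never moves. Its better half can be placed above all other applicants and its worse half below them, at no loss. Applying Algorithm 1 below to the remaining groups then leaves two groups with full retention.

## 5. Post-Processing by Nested Lotteries

We place one group in a central band of scores. Each further group gets two bands, one above and one below all the bands used so far.

**Algorithm 1 (Nested lottery).**

1. **Input:** a base score $\eta(x,a)\in[0,1]$ and a central group.
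2. Number the groups $0,1,\dots,k-1$, giving the central group the number $0$.
3. For each applicant, draw an independent uniform sign $\varepsilon\in\{-1,+1\}$.
4. **Output:** $S=\eta(X,A)+2A\varepsilon$.

**Proposition 5.1 (Exact parity without target data).** The nested lottery is $2$-robust for every base score and all feature distributions. It preserves the base score's Gini coefficient in the central group and halves it in every other group.

The base score need not be calibrated, and no prevalence is estimated.

## 6. Optimality Guarantees

A designer who knows the feature distributions could use many more bands and assign applicants to them by their features. For the usual ranking objectives, this gains nothing.

**Theorem 6.1 (Exact optimum).** For all feature distributions and all weights $w_a\ge0$,
$$
\max_{S\ 2\text{-robust}}\ \sum_a w_ag_a=\frac12\sum_a w_aG_a+\frac12\max_a w_aG_a. \tag{3}
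$$
Algorithm 1 attains the maximum when $\eta$ is the source posterior and the central group maximizes $w_aG_a$.

Write $V(w)$ for the right side of (3).

**Corollary 6.2 (Pooled AUC and selection quality).** Fix a regime, and consider all $2$-robust scores.

1. The largest pooled AUC is $\frac12+\frac12V(w)$, where $w_a=\mathbb P(A=a\mid Y=1)\,\mathbb P(A=a\mid Y=0)$.
2. The largest probability that the selected applicant of a pair is positive is $\mathbb P(Y=1)+V(w)$, where $w_a=q_a^2\pi_a(1-\pi_a)$.
3. The mean of the groupwise AUCs is at most $\frac34+\frac1{4k}$. This value is attained when $(X,A)$ determines $Y$.

## 7. A Worked Example

Take two groups of equal size whose features reveal the label. Let the prevalences move from $(0.5,0.5)$ to $(0.5,0.3)$. All three scores below satisfy best-of-two parity in the source. The entries are exact values in the target.

| Score | Gap in acceptance rates | Groupwise AUCs | Selected applicant is positive |
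|---|---|---|---|
| Rank by label | $0.1$ | $1,\ 1$ | $0.64$ |
| Nested lottery, first group central | $0$ | $1,\ 0.75$ | $0.48875$ |
| Pure lottery | $0$ | $0.5,\ 0.5$ | $0.4$ |

By Corollary 6.2, no $2$-robust score exceeds $0.48875$ in the last column.

## 8. Discussion

**Practical implications.** Formula (3) measures what it costs to guarantee parity without ever retuning a score. Much of the cost arises because cross-group comparisons become coin flips. The rest comes from using a single ranking: a judge who flipped a coin for mixed pairs and used the posterior for other pairs would keep every $G_a$. For auditors, Theorem 4.2 shows that robust pairwise parity of an informative score never extends to larger panels.

**Limitations and extensions.** Algorithm 1 uses the group attribute and randomization. The upper bounds also cover group-blind and deterministic scores, but need not be attained by them. We treat exact parity and binary labels. The sharp form of (2) under a positive fairness tolerance remains open.

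## 9. Conclusion

The shift-robust impossibility of demographic parity extends from thresholds to best-of-$n$ selection for every $n\ge3$, and fails for $n=2$. In that case an optimal score keeps the whole Gini coefficient of one group and exactly half that of every other group, whatever the feature distributions.

## Broader Impact

The nested lottery treats identical applicants differently and sends some groups to both extremes of the ranking. It can be very unfair when used with a threshold. It shows both what a pairwise audit permits and what such an audit can miss.

## Appendix A. Related Work

**Fairness under prevalence shift.** Our question arises from the impossibility theorem of Asiaee and Aryan (2026) for threshold classifiers. Parikh et al. (2026) show that group-specific prevalence shifts also break the equality of representation distributions across groups. Taturyan et al. (2026) describe fairness criteria as stability under changes in group composition. Movahhedrad et al. (2026) study when AUC comparisons survive such changes.

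**Pairwise fairness.** Calders et al. (2013) measure discrimination by the Mann–Whitney statistic between groups. Kuhlman et al. (2019) and Narasimhan et al. (2020) develop pairwise parity for rankings, and Kallus and Zhou (2019) study cross-group AUCs. Vogel et al. (2021) give learning guarantees under AUC constraints and observe that such constraints can hide disparities at particular thresholds. These works fix one distribution. We know of no earlier determination of the accuracy attainable when pairwise parity must persist across prevalences.

**Nontransitive comparisons.** Trybuła (1961) characterized the winning probabilities of three independent variables. Vuksanovic and Hildebrand (2020) study longer cycles, and Demler and Demler (2023) discuss the consequences for AUCs. Theorem 4.3 differs in involving $2k$ variables and in measuring each advantage against the best that the features permit. It therefore stays sharp when every AUC is close to $1/2$.

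**Borrowed ideas.** The bands of Algorithm 1 follow the familiar palindromic arrangement that makes dice pairwise fair. The proof of Theorem 4.2 uses the idea behind Lehmann's (1951) two-sample test: rank probabilities of a few observations can express a squared distance between distribution functions.

## Appendix B. Complete Proofs

### B.1 Proof of Proposition 4.1

For $n=2$, equation (1) reads $\mathrm{AR}_a=\frac12+\frac12\sum_{b\ne a}q_bB(F_a,F_b)$. Hence 2 implies 1. Bilinearity shows that 3 implies 2. To obtain 3 from 1, use Remark 3.2 with $q_a=q_b=\frac12$, $\pi_a=y$ and $\pi_b=y'$. ∎

### B.2 Proof of Theorem 4.2

Equal distributions clearly give parity. Conversely, fix $a\ne b$ and labels $y,y'$, and put $F=F_{y,a}$ and $H=F_{y',b}$. Apply Remark 3.2 to $\mathrm{AR}_b$ with $q_a=t$, $q_b=1-t$, $\pi_a=y$ and $\pi_b=y'$. This gives
$$
\int\big(H+t(F-H)\big)^{n-1}dH=\frac1n\qquad(0\le t\le1).
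$$
The coefficient of $t^2$ vanishes, so $\int(F-H)^2H^{n-3}\,dH=0$. By continuity, $F=H$ on the support of $dH$. Monotonicity of $F$ extends the equality to each complementary interval. Thus $F_{y,a}=F_{y',b}$ whenever $a\neq b$, and all $2k$ laws coincide. ∎

### B.3 Proof of Theorem 4.3

Form the mixtures $F_a$ at the base vector $\pi$. The hypothesis and bilinearity give
$$
B(F_a,F_b)=0,\qquad B(F_{1,a}-F_{0,a},F_b)=0\qquad(a\ne b). \tag{4}
$$
Discard the groups with $\rho_a\le\frac12$. For each remaining group, fix a median $m_a$ with $F_a(m_a)=\frac12$.

#### The concave functions of a group

Fix a remaining group $a$, and write $g,G,\rho$ for its quantities. The variable $U=F_a(S)$ is uniform when $S\sim F_a$. Define
$$
D(u)=\mathbb P(U\le u\mid Y=0,A=a)-\mathbb P(U\le u\mid Y=1,A=a),\qquad d=D(\tfrac12).
$$
Then $D$ is Lipschitz, $D(0)=D(1)=0$, and $D\circ F_a=F_{0,a}-F_{1,a}$. Let $\check D$ be the greatest convex minorant of $D$, taken separately on $[0,\frac12]$ and on $[\frac12,1]$.

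**Lemma B.1 (Rearrangement).** We have $d>0$. The functions
$$
\phi_\pm(s)=1-s-\frac1d\,\check D\Big(\frac{1\pm s}2\Big),\qquad 0\le s\le1,
$$
are concave, nonnegative, and zero at both endpoints. Moreover,
$$
M_a:=2\int_0^1(\phi_-+\phi_+)\,ds\ \le\ 2(1-\rho)\ <\ 1 .
$$

*Proof.* Let $W:[0,1]\to[0,1]$ be piecewise affine and preserve Lebesgue measure. Every score satisfies $B(F_{1,a},F_{0,a})=B(F_{1,a}-F_{0,a},F_a)$. The score $W(U)$ is uniform in group $a$, so its Gini coefficient is $-2\int WD'\,du=2\int D\,dW$. Therefore
$$
g=2\int_0^1D\,du,\qquad G\ge2\int D\,dW .
$$

Take a finite partition of $[0,1]$ that has $\frac12$ as a node. Let $c(u)$ be the midpoint of the cell containing $u$. Then $\tau=\int D\,dc$ is the trapezoidal sum of $D$ on this partition. The map
$$
T(u)=u-2c(u)+\tfrac12+\mathbf 1\{u>\tfrac12\}
$$
translates the cells so as to reverse their order within each half. Both $T$ and $2T-\mathbf 1\{u>\frac12\}$ preserve Lebesgue measure. Using them as $W$ gives
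$$
G\ge g-4\tau+2d,\qquad G/2\ge g-4\tau+d. \tag{5}
$$
For the partition $\{0,\frac12,1\}$ we have $\tau=d/2$. The second inequality then gives $d\ge g-G/2>0$.

The minorant $\check D$ equals $D$ at $0,\frac12,1$, which proves the stated shape of $\phi_\pm$. It is also affine on each component of $\{\check D<D\}$. Start from a grid of mesh $\epsilon$ containing $\frac12$, and replace each node inside such a component by that component's endpoints. All nodes now satisfy $D=\check D$, and each cell is either a component or has length at most $\epsilon$. Hence $\tau\to\int\check D$ as $\epsilon\to0$.

By definition, $M_ad=2d-4\int\check D$. In the limit, (5) becomes
$$
M_ad\le G-g,\qquad M_ad\le d-(g-G/2).
$$
Use the first inequality if $d\ge G/2$ and the second if $d\le G/2$. Each gives $M_a\le2(1-\rho)$. ∎

#### The constraint imposed by a neighbor

For $x\ge0$, put $h_\pm(x)=(1+x)\,\phi_\pm\big(1/(1+x)\big)$. Call $(x_-,x_+)\in[0,\infty)^2$ *admissible* for group $a$ if
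$$
h_-(x_-)+h_+(x_+)\ge x_-+x_+ .
$$
Each $h_\pm$ is concave, being a perspective of a concave function, and vanishes at $0$. So admissibility is preserved when a pair is multiplied by a number in $[0,1]$.

Concavity also gives $\phi_\pm\le2\int\phi_\pm$. Every admissible pair therefore satisfies
$$
M_a\ge\frac{x_-+x_+}{1+\max(x_-,x_+)}. \tag{6}
$$

**Lemma B.2 (Neighbors).** Let $a\ne b$ be remaining groups with $m_a\le m_b$. There are a pair $(\alpha,\beta)$ admissible for $a$ and a pair $(\gamma,\delta)$ admissible for $b$ such that
$$
\alpha\le\beta,\qquad\delta\le\gamma,\qquad\beta\gamma+\alpha\delta\ge2 .
$$

*Proof.* Put $p=\frac12-F_b(m_a)\ge0$ and $p'=F_a(m_b)-\frac12\ge0$. Also put
$$
\theta=\int|F_a-\tfrac12|\,dF_b,\qquad\theta'=\int|F_b-\tfrac12|\,dF_a .
$$
Let $S_b\sim F_b$ and $Z=2F_a(S_b)-1$. With $D$ and $\phi_\pm$ belonging to group $a$, equation (4) gives $\mathbb EZ=0$ and $\mathbb E D(\frac{1+Z}2)=0$. Since $d>0$, the variable $Z$ is not almost surely zero. Thus $\theta=\mathbb E|Z|/2>0$.

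The events $\{S_b\le m_a\}$ and $\{S_b>m_a\}$ have probabilities $v_-=\frac12-p$ and $v_+=\frac12+p$. We have $Z\le0$ on the first and $Z\ge0$ on the second. Since $\mathbb EZ=0$, each contributes $\theta$ to $\mathbb E|Z|$. In particular, $\theta\le v_\pm$. Jensen's inequality on each event, together with $\check D\le D$, gives
$$
v_-\phi_-(\theta/v_-)+v_+\phi_+(\theta/v_+)\ge1-2\theta .
$$
Dividing by $\theta$ shows that
$$
\alpha=\frac{1/2-p}{\theta}-1,\qquad\beta=\frac{1/2+p}{\theta}-1
$$
form an admissible pair for $a$. The same argument for $b$ gives
$$
\gamma=\frac{1/2+p'}{\theta'}-1,\qquad\delta=\frac{1/2-p'}{\theta'}-1 .
$$
Expanding,
$$
\beta\gamma+\alpha\delta=2+\frac{1/2+2pp'-\theta-\theta'}{\theta\theta'} .
$$

Write $u=F_a-\frac12$ and $v=F_b-\frac12$, so that $\theta+\theta'=\int(|u|\,dv+|v|\,du)$. The integrand is $-d(uv)$ on $(-\infty,m_a]$ and $d(uv)$ on $[m_b,\infty)$. Each of these intervals contributes $\frac14$. Between the medians, $u$ rises from $0$ to $p'$ and $v$ from $-p$ to $0$, which contributes at most $2pp'$. Hence
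$$
\theta+\theta'\le\tfrac12+2pp', \tag{7}
$$
and the lemma follows. ∎

#### Adding the constraints of two neighbors

Define the increasing functions
$$
j(x)=\frac{x}{1+x},\qquad\Lambda(x)=\frac{x}{2+\frac34x}.
$$
Since $\Lambda=j/(2-\frac54j)$, the value $\Lambda(x)$ is a convex function of $j(x)$.

Call a pair $(x_-,x_+)$ *large* if $x_-^2+x_+^2\ge2$. Define its *charge* by
$$
C(x_-,x_+)=\begin{cases}1-\Lambda\big(2/(x_-+x_+)\big)&\text{if the pair is large},\\ \Lambda\big(\max(x_-,x_+)\big)&\text{otherwise}.\end{cases}
$$

**Lemma B.3 (Charges add).** Suppose $(\alpha,\beta)$ and $(\gamma,\delta)$ are admissible for the *same* remaining group $a$, with $\alpha\le\beta$ and $\delta\le\gamma$. Then $M_a\ge C(\alpha,\beta)+C(\gamma,\delta)$.

*Proof.* Write $M=M_a<1$. Exchanging $\phi_-$ and $\phi_+$ exchanges the roles of the two pairs.

**Step 1: weighted bounds.** Let $0\le x\le x'$. Suppose $w,w'\ge0$ satisfy $w+w'\le1/(1+x)$ and $wx+w'x'\le j(x')$. We claim that, for either sign,
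$$
wh_\pm(x)+w'h_\pm(x')\le2\int\phi_\pm .
$$
For $x=x'$ this follows from $\phi_\pm\le2\int\phi_\pm$. Otherwise put $s=1/(1+x)$ and $s'=1/(1+x')$. The permitted weights form a polygon whose nonzero vertices are $(s,0)$, $(0,s')$ and $((1-s')s,\,ss')$. At these vertices the left side equals
$$
\phi_\pm(s),\qquad\phi_\pm(s'),\qquad(1-s')\phi_\pm(s)+s\,\phi_\pm(s').
$$
Each value is twice the area of a polygon inscribed under $\phi_\pm$, which proves the claim.

For the rest of this step assume $\beta\le\gamma$. Put $z=\max(\alpha,\min(\beta,\delta))\le\beta$ and $z'=\max(\beta,\delta)$. Suppose $\lambda,\lambda'\ge0$ satisfy
$$
\lambda+\lambda'\le\frac1{1+z},\qquad\lambda\alpha+\lambda'\gamma\le j(\gamma),\qquad\lambda\beta+\lambda'\delta\le j(z'). \tag{8}
$$
Apply the claim to each sign and use admissibility. This gives
$$
M\ge(\lambda\alpha+\lambda'\gamma)+(\lambda\beta+\lambda'\delta). \tag{9}
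$$

Suppose $\alpha<\gamma$. Set $\lambda'=1/(1+\gamma)-\lambda\alpha/\gamma$, which makes the second constraint tight. All constraints hold at $\lambda=0$. Increase $\lambda$ until the first or third becomes tight. The first does so at
$$
\lambda=\frac{\gamma(\gamma-z)}{(1+\gamma)(1+z)(\gamma-\alpha)},
$$
where $\lambda'$ is still nonnegative. By (9),
$$
M\ge\min\{j(\gamma)+j(z'),\,N\}, \tag{10}
$$
where
$$
N=\frac{\gamma+\delta+K/(1+z)}{1+\gamma},\qquad K=\frac{(\beta\gamma-\alpha\delta)(\gamma-z)}{\gamma-\alpha}.
$$
We have $K\ge\beta(\gamma-\delta)$ in each of the three possible cases:

- If $z=\alpha$, then $K=\beta\gamma-\alpha\delta\ge\beta(\gamma-\delta)$.
- If $z=\delta\le\beta$, use $\beta\gamma-\alpha\delta\ge\beta(\gamma-\alpha)$.
- If $z=\beta\le\delta$, then $K-\beta(\gamma-\delta)=\gamma(\beta-\alpha)(\delta-\beta)/(\gamma-\alpha)\ge0$.

We deduce that
$$
M\ge j(\gamma)+\frac{(1-j(\beta))\,\delta+j(\beta)\,\gamma}{1+\gamma}. \tag{11}
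$$
Indeed, $N$ is at least the right side because $z\le\beta$. So is $j(\gamma)+j(z')$, as one sees by raising first $\beta$ and then $\delta$ to $z'$. Inequality (11) also holds when $\alpha=\gamma$. In that case $\beta=\gamma$, and (6) gives $M\ge2j(\gamma)$.

**Step 2: neither pair is large.** By symmetry assume $\beta\le\gamma<\sqrt2$. By (11), it suffices to show
$$
j(\gamma)\,(1+j(\beta))\ge\Lambda(\beta)+\Lambda(\gamma).
$$
As functions of $j(\beta)$, the left side is affine and the right side is convex. So we need only check $\beta=0$ and $\beta=\gamma$. There the inequality reduces to $\gamma\le4$ and to $\gamma\le\frac32$ respectively, and both hold.

**Step 3: one pair is large.** By symmetry let $(\gamma,\delta)$ be large, and put $\mu=(\gamma+\delta)/2$. Then $\mu\gamma\ge(\gamma^2+\delta^2)/2\ge1$. We will prove
$$
1-M\le\Lambda(1/\mu)-\Lambda(\beta). \tag{12}
$$

This finishes the lemma. Since $M<1$, inequality (12) forces $\beta<1/\mu\le\gamma$. If $(\alpha,\beta)$ were also large, symmetry would force $\gamma<\beta$. So it is not large, and (12) is exactly the asserted bound on the charges.

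It is enough to prove (12) when $\beta\le1/\mu$. If $\beta$ were greater, we could scale $(\alpha,\beta)$ down until $\beta=1/\mu$, and (12) would contradict $M<1$. Thus $\beta\le\gamma$, and Step 1 applies.

We use two facts about the right side of (12). It is concave in $j(\beta)$. Also, for $\mu\le1$,
$$
\Lambda(1/\mu)-\Lambda(\mu)=\frac{2(1-\mu^2)}{(2\mu+\frac34)(2+\frac34\mu)}\ge\frac{1-\mu}{1+\mu}, \tag{13}
$$
because the AM–GM inequality bounds the denominator by $(\frac{11}8)^2(1+\mu)^2\le2(1+\mu)^2$.

*Case A: $\beta\le\min(\mu,1/\mu)$.* The right side of (11) exceeds $(1+j(\beta))\,j(2\mu)$ by
$$
\frac{2\delta(1+\mu)\,(j(\mu)-j(\beta))}{(1+\gamma)(1+2\mu)}\ge0 .
$$
Hence $1-M\le(1-2\mu j(\beta))/(1+2\mu)$. This bound is affine in $j(\beta)$, so it suffices to compare it with the right side of (12) at the endpoints.

- At $\beta=0$, it equals $1/(1+2\mu)\le\Lambda(1/\mu)$.
- If $\mu\ge1$, it is nonpositive at $\beta=1/\mu$.
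- If $\mu<1$, it equals $(1-\mu)/(1+\mu)$ at $\beta=\mu$, and (13) applies.

*Case B: $\mu<\beta\le1/\mu$.* Here $\mu<1$, $z'=\beta$ and $z=\max(\alpha,\delta)$. We show that
$$
M\ge j(\mu)+j(\beta)=2j(\mu)+\frac{\beta-\mu}{(1+\mu)(1+\beta)}. \tag{14}
$$
The resulting bound on $1-M$ is affine in $j(\beta)$. It equals $(1-\mu)/(1+\mu)$ at $\beta=\mu$ and $0$ at $\beta=1/\mu$. So (14) implies (12), by (13) and concavity.

First suppose $\alpha\ge\mu$, so that $z=\alpha$. Set $\lambda=1/(1+\beta)-\lambda'\delta/\beta$, which makes the third constraint in (8) tight. All constraints hold at $\lambda'=0$. Increase $\lambda'$ until another constraint becomes tight. This happens while $\lambda\ge0$, since $\lambda=0$ would give $\lambda'=j(\beta)/\delta\ge1/(1+\alpha)$. At the stopping point, $\lambda\alpha+\lambda'\gamma$ either equals $j(\gamma)$ or is at least $\alpha(\lambda+\lambda')=j(\alpha)$. Both values are at least $j(\mu)$, so (9) gives (14).

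Now suppose $\alpha<\mu$. Then (10) applies, and its first term is at least $j(\mu)+j(\beta)$. It remains to bound $N$.

If $\delta\le\alpha$, then
$$
N=\frac{\gamma+\frac{\delta+\beta\gamma}{1+\alpha}}{1+\gamma}\ge\frac{\gamma+\frac{\delta+\beta\gamma}{1+\mu}}{1+\gamma}=2j(\mu)+\frac{j(\gamma)(\beta-\mu)}{1+\mu}.
$$
Since $\beta\gamma\ge\mu\gamma\ge1$, we have $j(\gamma)\ge1/(1+\beta)$, and (14) follows.

If $\alpha<\delta$, put $t=(\gamma-\delta)/2$. From $z=\delta$ and $K\ge2\beta t$ we get
$$
N-2j(\mu)\ge\frac{2j(\mu)t^2+2t(\beta-\mu)}{(1+\mu)^2-t^2}.
$$
Largeness says that $t^2\ge1-\mu^2$. Hence $t^2\ge\mu(\beta-\mu)$ and $t\ge1-\mu^2$. Also $2\mu j(\mu)\ge\mu^2$. The numerator is therefore at least $(\beta-\mu)(2-\mu^2)\ge\beta-\mu$. The denominator is positive and at most $(1+\mu)(1+\beta)$. This proves (14), and with it the lemma. ∎

#### Summing the charges

Suppose $r\ge1$ groups remain, since otherwise (2) is trivial. Order them by median, and apply Lemma B.2 to each of the $r-1$ consecutive pairs of groups.

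Each application produces two charges whose sum is at least $1$. To see this, note that $\beta\gamma+\alpha\delta\ge2$ and the Cauchy–Schwarz inequality make at least one of the two pairs large. If both are large, each charge is at least $1-\Lambda(\sqrt2)>\frac12$. If only $(\gamma,\delta)$ is large, then $\beta(\gamma+\delta)\ge2$, so
$$
C(\alpha,\beta)+C(\gamma,\delta)=\Lambda(\beta)+1-\Lambda\big(2/(\gamma+\delta)\big)\ge1 .
$$
The remaining case is symmetric.

Each group receives a pair with $x_-\le x_+$ from its successor and a pair with $x_-\ge x_+$ from its predecessor. For a missing neighbor, use $(0,0)$, which is admissible and has charge $0$. Lemmas B.1 and B.3 give
$$
\sum_{a\text{ remaining}}2(1-\rho_a)\ \ge\sum_{a\text{ remaining}}M_a\ \ge\ r-1 .
$$
Rearranging yields (2). ∎

### B.4 Proof of Proposition 4.4

Since retentions are at most $1$, we may assume $\rho_a,\rho_b>\frac12$, and also $m_a\le m_b$. Use the notation of Lemma B.2, with $P=\frac12+p$ and $Q=\frac12+p'$. By Lemma B.1 and (6),
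$$
2(1-\rho_a)\ge\frac{\alpha+\beta}{1+\beta}=\frac{1-2\theta}{P}.
$$
Hence $\rho_aP\le p+\theta\le\frac12$, and likewise $\rho_bQ\le p'+\theta'\le\frac12$. Multiplying gives $\rho_a\rho_b\le1/(4PQ)$. Adding and using (7) gives $\rho_aP+\rho_bQ\le2PQ$, so $\rho_a\rho_b\le PQ$ by the AM–GM inequality. The two bounds together give $(\rho_a\rho_b)^2\le\frac14$.

For sharpness, let $X$ reveal the label with probability $\epsilon\le\frac12$ and be blank otherwise. Then $G_a=G_b=2\epsilon-\epsilon^2$. Use four bands, from lowest to highest:

1. mass $1-v$ of group $b$;
2. mass $u$ of group $a$;
3. mass $v$ of group $b$;
4. mass $1-u$ of group $a$.

Put every revealed applicant in their group's middle band. Assign blank applicants at random so that the stated masses hold given either label. Within each band, rank by the posterior.

Group $b$ beats group $a$ with probability $uv=\frac12$ for every pair of labels, so the score is $2$-robust. Within a group, comparisons across bands cancel. This leaves $g_a=2u\epsilon-\epsilon^2$ and $g_b=2v\epsilon-\epsilon^2$. Let $\epsilon\to0$. ∎

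### B.5 Proof of Proposition 5.1

If $b>a$, an applicant from group $b$ beats one from group $a$ exactly when the former's sign is $+1$. This has probability $\frac12$ for every pair of labels, so Proposition 4.1 applies.

The score of group $0$ is unchanged. Two applicants from any other group draw equal signs with probability $\frac12$, and are then ranked by $\eta$. Otherwise a fair coin ranks them. The Gini coefficient is therefore halved. ∎

### B.6 Proof of Theorem 6.1 and Corollary 6.2

By Theorem 4.3, every $2$-robust score satisfies
$$
\sum_aw_ag_a\le\frac12\sum_aw_aG_a+\Big(\max_aw_aG_a\Big)\sum_a\Big(\rho_a-\frac12\Big)_+\le V(w).
$$
Proposition 5.1 shows that the stated nested lottery attains $V(w)$.

For part 1 of the corollary, bilinearity gives
$$
2\,\mathrm{AUC}-1=\sum_{a,b}\mathbb P(A=a\mid Y=1)\,\mathbb P(A=b\mid Y=0)\,B(F_{1,a},F_{0,b}).
$$
The terms with $a\ne b$ vanish by Proposition 4.1, and (3) applies.

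For part 2, put $\bar\pi=\mathbb P(Y=1)$. The selected applicant is positive with probability
$$
\bar\pi^2+2\bar\pi(1-\bar\pi)\,\mathrm{AUC}=\bar\pi+\sum_aq_a^2\pi_a(1-\pi_a)\,g_a,
$$
and (3) applies again.

Part 3 follows from (3) with $w_a=1/k$. Each $G_a$ is at most $1$, and equals $1$ when $(X,A)$ determines $Y$. ∎
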